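# Interpolation, Identifiability and Langevin Recovery in Narrow Quadratic Networks of Extensive Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-loss solutions of a quadratic network with $\kappa d$ neurons in dimension $d$, fitted to $\alpha d^2$ Gaussian matrix measurements, at widths where the rank constraint makes the problem non-convex. For $\kappa$ below an absolute constant, we prove that the interpolation threshold is exactly $\kappa-\kappa^2/2$: despite its positive output weights, the network fits every label vector up to its number of degrees of freedom. For a student slightly wider than a teacher of width $\kappa^*d$, the same value is the threshold at which the teacher becomes the only interpolator. The low-temperature stationary measure of Langevin dynamics selects the teacher earlier. Its perfect recovery threshold is, for every $\kappa>\kappa^*$,
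$$\kappa^*-\frac{\kappa^{*2}}2+\frac{1-\kappa^*}{2}\min\Big(\kappa-\kappa^*,\frac{1-\kappa^*}{2}\Big).$$
The proofs rest on two constructions of low-rank positive semidefinite matrices in a random subspace.

## 1 Introduction

Neural networks are routinely trained until they fit their data exactly. Their performance then depends on the shape of the zero-loss set, and on which of its points the algorithm selects. For convex models, conic geometry describes this set precisely. Much less is known when limited width makes the model non-convex.

**Quadratic networks.** A network with $m$ quadratic neurons and fixed positive output weights is a positive semidefinite (PSD) matrix $WW^\top$ of rank at most $m$, and each sample is a linear equation on it. Martin, Biroli and Bach (2026), hereafter MBB, analyze this model with $m\sim\kappa d$ and $n\sim\alpha d^2$ samples. From a steady-state ansatz, they derive a width-dependent interpolation threshold and a recovery threshold under vanishing weight decay. They conjecture a third threshold for unregularized gradient flow.

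**A missing threshold.** MBB also study Langevin dynamics, but give no separate recovery threshold for it: under their ansatz, its zero-temperature limit stays spread out until the interpolation threshold. This leads to our question. *Must the teacher be the only interpolator in order to be the typical one?* To answer it, we need to know when other interpolators exist, and how much volume they occupy.

### 1.1 Related Works

Without a rank constraint, interpolation and uniqueness are governed by Gaussian widths of convex cones (Gordon, 1988; Amelunxen et al., 2014). Erba et al. (2025) give the learning curves for $\kappa\ge1$. The sharp threshold for ellipsoid fitting was proved by Misiakiewicz and Wen (2026) and Koehler and Sohn (2026). When the constraint is active, the available formulas rely on an ansatz (MBB; Girardin et al., 2026).

The rigorous bounds we know on the capacity of a narrow PSD model come from convex programming. The rank reduction of Barvinok (1995) and Pataki (1998) reaches $\alpha=\kappa^2/2$. For pure noise labels, the equations of Erba et al. (2025) show that trace minimization reaches order $\kappa^{5/3}$. Both are negligible against the parameter count for small $\kappa$. Subag (2023) treats random polynomial systems in one vector by second moments, and Madden and Thrampoulidis (2024) study networks with signed output weights.

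For equal widths, the Bayes-optimal recovery threshold is $\kappa^*-\kappa^{*2}/2$ (Maillard et al., 2024; Xu et al., 2025). That large prior mass near the teacher makes posterior samples generalize is a known principle (Jalal et al., 2021; Buzaglo et al., 2024). The exponent of this mass is twice the learning coefficient of Watanabe (2009), given in fixed dimension for $WW^\top$ by Treisman (2026, Section 5). Such arguments provide sufficient sample sizes. Most of our work concerns the converse.

We borrow several techniques: second moments after conditioning and recentering (Ding and Sun, 2019; Subag, 2024), their amplification by concentration (Frieze, 1990), and the convergence argument of Bolthausen (2014) for approximate message passing (AMP), used on non-convex problems by Vilucchio et al. (2025). Correcting an approximate fit in operator norm, by duality, also appears in Koehler and Sohn (2026).

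### 1.2 Contributions

**1. Interpolation threshold.** For small $\kappa$, the network fits all label vectors exactly up to $\alpha=\kappa-\kappa^2/2$, which is optimal. For every $\kappa\le1/2$ it fits them up to $\alpha=\kappa/2$ (Section 3.1).

**2. Identifiability threshold.** For small excess width, exact interpolators far from the teacher exist up to $\alpha=\kappa-\kappa^2/2$, and not beyond (Section 3.2).

**3. Langevin recovery threshold.** We determine it at every width (Section 3.3). For small excess width, superfluous neurons cost exactly half as many samples as they do for identifiability. The answer to our question is therefore no.

**4. Gaussian equivalence.** The Langevin threshold also holds for the original network with Gaussian inputs, under a bound on the weights (Section 3.5).

## 2 Setting

### 2.1 Notation and Conventions

For matrices with $d$ rows, set $\langle A,B\rangle=\operatorname{tr}(AB^\top)/d$ and $|A|^2=\langle A,A\rangle$, so that $|A|\le\|A\|_{\rm op}$. We write $\|\cdot\|_*$ for the nuclear norm, $\mathcal S_d$ for the symmetric matrices, and $\sigma$ for the semicircle law on $[-2,2]$ and its density. The manifold of symmetric matrices of rank $j$ has dimension $D_j=jd-j(j-1)/2$.

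We let $d\to\infty$ with all other parameters fixed, and "w.h.p." means with probability tending to one. Constants $c,C$ never depend on $d$, on the inverse temperature $\beta$, or on the scales $\epsilon,\rho$.

### 2.2 Model

As in MBB, $X_1,\dots,X_n$ are independent GOE matrices, with entries of variance $(1+\delta_{ij})/d$. They stand in for the features $(x_ix_i^\top-I)/\sqrt d$ of Gaussian inputs. A student $W\in\mathbb R^{d\times m}$ predicts $\operatorname{tr}(X_iWW^\top)$, and a teacher $Z^*\succeq0$ provides the labels $\operatorname{tr}(X_iZ^*)$. Define
$$\mathcal A(Z)=\frac{1}{\sqrt{2n}}\big(\operatorname{tr}(X_iZ)\big)_{i\le n},\qquad \mathcal E(W)=WW^\top-Z^* .$$
In an orthonormal basis of $(\mathcal S_d,|\cdot|)$, the entries of $\mathcal A$ are independent $\mathcal N(0,1/n)$. The training loss is $\mathcal L=\frac12\|\mathcal A(\mathcal E)\|^2$, and $\mathrm{MSE}=|\mathcal E|^2$.

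### 2.3 Optimization

We consider the Langevin dynamics of MBB, with a weight decay that vanishes with the temperature:
$$\mathrm dW=-d\,\nabla\mathcal L\,\mathrm dt-\frac{\gamma}{2\beta}W\,\mathrm dt+\frac{\mathrm dB}{\sqrt{\beta d}} .$$
Here $\gamma>0$ is fixed. If $\pi$ denotes the law with independent $\mathcal N(0,1/(\gamma d))$ entries, the stationary measure is
$$\mathbb P_\beta(\mathrm dW)\propto e^{-\beta d^2\|\mathcal A(\mathcal E(W))\|^2}\,\pi(\mathrm dW).$$

### 2.4 High-Dimensional Limit

**Assumption 1.** We have $n\sim\alpha d^2$ and $m\sim\kappa d$. The teacher is deterministic, of rank $m^*\sim\kappa^*d$ with $0<\kappa^*<\min(\kappa,1)$. Its nonzero eigenvalues lie in a fixed compact subset of $(0,\infty)$.

By invariance we take $Z^*=\operatorname{diag}(\Lambda,0)$ with $\Lambda\succ0$. We also use the *homogeneous case* $Z^*=0$, $\kappa^*=0$. Set
$$\alpha^*=\kappa^*-\frac{\kappa^{*2}}2,\qquad\tilde\kappa=\frac{\kappa-\kappa^*}{1-\kappa^*},$$
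$$\alpha_{\rm vol}=\alpha^*+(1-\kappa^*)^2\,\frac{\tilde\kappa}2,\qquad\alpha_{\rm conv}=\alpha^*+\frac{(1-\kappa^*)^2}4 .$$

## 3 Main Results

We describe in turn when the zero-loss set is non-empty, when it reduces to the teacher, and when the teacher dominates it.

### 3.1 Interpolation Threshold

For an absolute constant $\kappa_0\in(0,1/4)$ fixed in Appendix C, let
$$\underline\alpha(\kappa)=\begin{cases}\kappa-\kappa^2/2,&\kappa\le\kappa_0,\\ \min(\kappa/2,\,1/4),&\kappa>\kappa_0.\end{cases}$$

**Theorem 1.** If $\alpha<\underline\alpha(\kappa)$, then w.h.p.:

1. the map $W\mapsto\mathcal A(WW^\top)$ is onto $\mathbb R^n$;
2. $\ker\mathcal A$ contains a nonzero PSD matrix of rank at most $m$.

Both properties fail w.h.p. if $\alpha>1/4$. They also fail if $\kappa<1$ and $\alpha>\kappa-\kappa^2/2$, in which case the label vectors that can be fitted form a Lebesgue-null set.

For $\kappa\le\kappa_0$, the interpolation threshold under Gaussian label noise is thus $\kappa-\kappa^2/2$, whatever the teacher and the noise level. The second property is an average-case improvement of the Barvinok–Pataki bound. For small $\alpha$, the least rank of a nonzero PSD matrix in a random subspace of codimension $\alpha d^2$ is $(1-\sqrt{1-2\alpha}+o(1))d$, whereas that bound gives $\sqrt{2\alpha}\,d$.

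### 3.2 Identifiability Threshold

**Theorem 2.** Under Assumption 1:

1. If $\alpha<\alpha^*+(1-\kappa^*)^2\underline\alpha(\tilde\kappa)$, then w.h.p. some $W$ has $\mathcal L(W)=0$ and $\mathrm{MSE}\ge c$.
2. If $\alpha>\alpha_{\rm conv}$, or if $\kappa<1$ and $\alpha>\kappa-\kappa^2/2$, then w.h.p. $\mathcal L(W)=0$ implies $WW^\top=Z^*$.

The second part is classical. Since $\alpha^*+(1-\kappa^*)^2(\tilde\kappa-\tilde\kappa^2/2)=\kappa-\kappa^2/2$, the first part shows that it is sharp for $\tilde\kappa\le\kappa_0$. It is also sharp for $\tilde\kappa\ge1/2$.

### 3.3 Langevin Recovery Threshold

**Theorem 3.** Under Assumption 1, let $\alpha_{\rm Lang}=\min(\alpha_{\rm vol},\alpha_{\rm conv})$. There are $c,C,\beta_0>0$ such that, for every $\beta\ge\beta_0$, the following limits hold in probability.

1. If $\alpha>\alpha_{\rm Lang}$, then $\mathbb P_\beta(c/\beta\le\mathrm{MSE}\le C/\beta)\to1$.
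2. If $\alpha<\alpha_{\rm Lang}$, then $\mathbb P_\beta(\mathrm{MSE}\ge c)\to1$.

The threshold depends neither on $\gamma$ nor on the teacher's spectrum. It comes from a competition between two volumes. At residual $\epsilon=\beta^{-1/2}$, the neighborhood of a smooth family of interpolators has mass about $\epsilon^{\alpha d^2}$. Near the teacher, superfluous weights enter quadratically and may be as large as $\sqrt\epsilon$, which gives mass about $\epsilon^{\alpha_{\rm vol}d^2}$. The teacher wins when its exponent is smaller, or when positivity removes all competitors. The difficulty is to show that competitors exist in every other case.

### 3.4 Comparison of the Thresholds

The table gives $(\alpha-\alpha^*)/(1-\kappa^*)^2$ at each threshold.

| Threshold | Small $\tilde\kappa$ | $\tilde\kappa\ge1/2$ |
|---|---|---|
| Langevin recovery (Theorem 3) | $\tilde\kappa/2$ | $1/4$ |
| Identifiability (Theorem 2) | $\tilde\kappa-\tilde\kappa^2/2$ | $1/4$ |
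| Unregularized gradient flow (conjectured by MBB) | $\tilde\kappa-\tilde\kappa^2/2$ | $1/4$ |
| Noiseless interpolation (predicted by MBB) | $\sim2\tilde\kappa$ | $1/4$ |
| Vanishing weight decay (predicted by MBB) | $\sim2\tilde\kappa$ | $<1/4$ |

For small $\tilde\kappa$, the conjectured gradient flow threshold is exactly the identifiability threshold, which lies strictly below the predicted interpolation threshold. For $\alpha_{\rm Lang}<\alpha<\kappa-\kappa^2/2$, exact interpolators with error of order one then exist, yet the stationary measure avoids them.

### 3.5 Gaussian Equivalence

**Proposition 4.** Let $X_i=(x_ix_i^\top-I)/\sqrt d$ with independent $x_i\sim\mathcal N(0,I)$, and condition $\pi$ on $\|W\|_{\rm op}\le R$. For every sufficiently large constant $R$, Theorem 3 remains true.

## 4 Additional Results on the Volume of Interpolators

The three theorems rely on the following property.

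**Definition.** Interpolators are *abundant* if there are $R,C$ such that, for every small enough $\epsilon>0$, w.h.p.
$$\pi(S_\epsilon)\ge e^{-Cd^2}\epsilon^n,\qquad S_\epsilon=\big\{W:\ \|W\|_{\rm op}\le R,\ |\mathcal E(W)|\ge1/R,\ \|\mathcal A(\mathcal E(W))\|\le\epsilon\big\}.\tag{1}$$

### 4.1 Narrow Networks

**Proposition 5.** In the homogeneous case, interpolators are abundant if $\kappa\le\kappa_0$ and $\alpha<\kappa-\kappa^2/2$.

The obstacle to a second moment argument is that every law on PSD matrices has a nonzero mean. We first find a positive definite matrix in $\ker\mathcal A$, then count low-rank matrices drawn with that mean.

### 4.2 Arbitrary Widths

Let $G$ be a GOE matrix, and let $\Xi$ be a fixed number of independent auxiliary Gaussian matrices, with dimensions $O(d)$ and entries of variance of order $1/d$. A *denoiser* is a map $\Psi(G,\Xi)\in\mathbb R^{d\times m}$ whose operator norm and Lipschitz constant for $|\cdot|$ are bounded uniformly in $d$. With $G'$ an independent copy of $G$, define
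$$a=\mathbb E|\mathcal E(\Psi)|^2,\qquad b=\mathbb E\langle G,\mathcal E(\Psi)\rangle,\qquad s=\mathbb E\big|\partial_G\mathcal E(\Psi)[G']\big|^2.$$
The quantity $s$ is the analogue of the squared susceptibility norm of MBB. We require $\liminf a>0$, and call $\liminf b^2/(2\max(a,s))$ the *score* of $\Psi$.

**Proposition 6.** If some denoiser has score larger than $\alpha$, interpolators are abundant.

**Proposition 7.** If $\alpha<\alpha_{\rm Lang}$, some denoiser has score larger than $\alpha$.

Both propositions include the homogeneous case, where $\alpha_{\rm Lang}=\min(\kappa/2,1/4)$.

### 4.3 From Volume to Exact Solutions

Call $W$ *$\eta$-regular* if $\|\mathcal A^*(u)W\|_*\ge\eta d\,\|u\|$ for all $u\in\mathbb R^n$.

**Proposition 8.** In the homogeneous case with $\alpha<\underline\alpha(\kappa)$, there is $\eta>0$ such that w.h.p. some $\eta$-regular $W$ satisfies $\|W\|_{\rm op}\le C$, $|WW^\top|\ge c$ and $\mathcal A(WW^\top)=0$.

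## 5 Conclusion and Perspectives

In a narrow quadratic network, the teacher becomes the typical interpolator before it becomes the only one. The first transition is now known at all widths, and the second at small and large excess width.

**Limitations.** We have not made $\kappa_0$ explicit. For widths between $\kappa_0$ and $1/2$, Theorems 1 and 2 give bounds rather than exact thresholds, and both are proved only for GOE measurements.

**Dynamics.** Theorem 3 concerns the stationary measure. Whether Langevin dynamics reaches it in polynomial time, in the range where other interpolators exist, remains open.

## A Guide to the Appendices

| Appendix | Content | Proves |
|---|---|---|
| B | Standard tools | |
| C | Recentered second moment | Proposition 5 |
| D | Message passing and explicit denoisers | Propositions 6, 7 |
| E | Exact interpolators | Proposition 8, Theorems 1, 2 |
| F | Stationary measure | Theorem 3, Proposition 4 |

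## B Technical Background

**B.1 Singular values.** The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. A GOE matrix has operator norm at most $3$, except with probability $e^{-cd}$ (Davidson and Szarek, 2001). We fix $C_0$ such that $\|\mathcal A\|\le C_0$, except with probability $e^{-cd^2}$.

**B.2 Small balls.** Let $\Gamma$ be an isotropic Gaussian in a space of matrices of dimension $D\asymp d^2$. Assume $\mathbb E|\Gamma|^2\asymp1$ and $\mathbb P(\|\Gamma\|_{\rm op}\le C)\ge1/2$. Then:

- a $|\cdot|$-ball of radius $t$ has mass at most $(Ct)^D$;
- an operator norm ball with bounded center and radius $t\le1$ has mass at least $e^{-Cd^2}t^D$;
- $\mathbb P(\|\Gamma\|_*\le td)\le e^{Cd^2}t^D$.

To see this, normalize volume so that the unit ball of $|\cdot|$ has volume one. The density of $\Gamma$ is at most $e^{Cd^2}$, and at least $e^{-Cd^2}$ on bounded sets. Hence the unit operator norm ball has volume at least $e^{-Cd^2}$. By Santaló's inequality, its polar has volume at most $e^{Cd^2}$, and this polar contains $\{\|\cdot\|_*\le d\}$. Scaling gives the three claims.

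**B.3 Functional calculus.** If $f$ is $L$-Lipschitz on the union of the spectra of $A,B\in\mathcal S_d$, then $|f(A)-f(B)|\le L|A-B|$. By symmetric dilation, the same holds for an odd function applied to singular values. To *clip* a Gaussian matrix is to cap its singular values at a constant which w.h.p. they do not reach.

**B.4 Convex uniqueness.** For a closed convex cone $K$, let $\delta(K)$ be the mean squared norm of the projection of a standard Gaussian vector on $K$. Gordon (1988) gives, w.h.p., $\|\mathcal A(E)\|\ge(1-\sqrt{\delta(K)/n}-o(1))|E|$ for all $E\in K$. The cone of matrices with PSD lower-right block contains every $\mathcal E(W)$ and has $\delta(K)\sim\alpha_{\rm conv}d^2$. So for $\alpha>\alpha_{\rm conv}$, w.h.p.
$$\|\mathcal A(\mathcal E(W))\|\ge c\,|\mathcal E(W)|\quad\text{for all }W,\text{ of any width}.\tag{2}$$

**B.5 State evolution.** We use Theorem 1 and Corollary 2 of Berthier et al. (2020) in the following special case, with output function $v\mapsto-\sqrt{2\alpha/a}\,v$.

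Let $F:\mathcal S_d\to\mathcal S_d$ be deterministic and uniformly Lipschitz, and let $G^0$ be deterministic. Assume that $|G^0|$, $\mathbb E\langle F(G^0),F(G_1)\rangle$ and $\mathbb E\langle F(G_1),F(G_2)\rangle$ converge whenever $G_1,G_2$ are fixed linear combinations of two independent GOE matrices. Assume also that $|F(G^0)|^2$ and $\mathbb E|F(G)|^2$ tend to $a>0$, and that $\mathbb E\langle G,F(G)\rangle\to\sqrt{2\alpha a}$. Starting from $v^{-1}=0$, iterate
$$v^t=v^{t-1}+\mathcal A(F(G^t)),\qquad G^{t+1}=\sqrt{2\alpha/a}\,\big(F(G^t)-\mathcal A^*(v^t)\big).\tag{3}$$
Against uniformly pseudo-Lipschitz test functions of finitely many iterates, the $G^t$, $t\ge1$, behave in probability as GOE matrices with deterministic scalar correlations. Moreover $\langle v^t,v^{t'}\rangle$, $a\langle G^{t+1},G^{t'+1}\rangle$ and $\langle F(G^t),F(G^{t'})\rangle$ have the same limit.

## C Proof of Proposition 5

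In C.1 and C.2, constants are absolute, and $\delta_\kappa$ denotes any quantity tending to zero with $\kappa$.

### C.1 Recentering

Let $M$ be the orthogonal projection of $I$ on the uniformly distributed subspace $\ker\mathcal A$. Then $I-M=tI+\sqrt{t(1-t)}\,\Theta$, where $t\to2\alpha$ and $\Theta$ is uniform among traceless matrices of unit norm. Since $\|\Theta\|_{\rm op}\to2$, w.h.p. $\|M-I\|_{\rm op}\le5\sqrt\kappa$. Condition on such an $M$. By invariance under the rotations fixing $I$ and $M$, we may write
$$\ker\mathcal A=\mathbb RM\oplus\ker\mathcal B,$$
where $\mathcal B:\{I,M\}^\perp\to\mathbb R^{n-1}$ has independent $\mathcal N(0,1/n)$ entries.

Let $\nu$ be the law of an independent pair $(\Gamma,H)$, where $\Gamma\in\mathbb R^{d\times m}$ has $\mathcal N(0,1/m)$ entries and $H\sim\mathrm{GOE}(m)$. Set
$$S=I+\sqrt\kappa H,\qquad\tilde Z=\Gamma S\Gamma^\top,\qquad Z=M^{1/2}\tilde ZM^{1/2}.$$
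Let $x$ be the projection of $Z$ on $\{I,M\}^\perp$, and $\hat x=x/|x|$. The following hold w.h.p.:

- the singular values of $\sqrt\kappa\,\Gamma$ lie within $2\sqrt\kappa$ of $1$;
- $\|H\|_{\rm op}\le3$ and $|\operatorname{tr}H|\le\sqrt m$;
- $|Z-M-x|\le d^{-1/4}$.

For the last one, note that given $H$, for a fixed unit matrix $B$, the variable $\langle Z-M,B\rangle$ has mean $O(m^{-1/2})$ and variance $O(1/(dm))$.

These conditions imply $\kappa|x|^2=1+\delta_\kappa$. By pigeonhole, there is $\varrho$ such that the event $\Omega$ on which they hold and $\big||x|-\varrho\big|\le1/d$ has $\nu(\Omega)\ge e^{-o(d^2)}$.

### C.2 Overlaps

For two independent samples, let $q=\langle\hat x,\hat x'\rangle$.

**Lemma 9.** If $\kappa\le\kappa_0$, then for every fixed $t\in[0,1)$,
$$\nu^{\otimes2}\big(\Omega^2\cap\{|q|\ge t\}\big)\le e^{o(d^2)}(1-t^2)^{n/2}.$$

*Proof. Small overlaps.* Fix the second sample and $H$. Up to $o(1)$, the overlap equals $\langle Z-M,Z'-M\rangle/\varrho^2$. This is a quadratic form in $\sqrt m\,\Gamma$, plus a constant, with mean $o(1)$ and matrix
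$$K=\frac{S\otimes M^{1/2}(Z'-M)M^{1/2}}{dm\varrho^2},\qquad\|K\|_{\rm op}\le\frac C{dm},\qquad\|K\|_F^2\le\frac{C\kappa}{dm}.$$
Bernstein's inequality bounds the probability by $\exp(-c_1dm\min(t^2/\kappa,t)+o(d^2))$. Put $t_0=\min(c_1,1/2)$. For $t\le t_0$ and $\kappa\le c_1$, this is at most $e^{-dmt^2+o(d^2)}$. That suffices, because $n\le dm$ and $e^{-t^2}\le\sqrt{1-t^2}$.

Since $\langle Z,Z'\rangle\ge0$, we also have $q\ge-C\kappa>-t_0$. It remains to bound the probability that $q\ge t$ for $t\ge t_0$.

*Large overlaps.* Put $y=1-t$. If $q\ge t$, then $|Z-Z'|^2\le2\varrho^2y+o(1)$, so
$$\|\tilde Z-\tilde Z'\|_F^2\le(1+\delta_\kappa)\,2ym/\kappa^2.\tag{4}$$
Let $P,P'$ project on the ranges of $\Gamma,\Gamma'$. The nonzero eigenvalues of $\tilde Z$ and $\tilde Z'$ are $(1+\delta_\kappa)/\kappa$. By B.3,
$$2\operatorname{tr}P(I-P')=\|P-P'\|_F^2\le(1+\delta_\kappa)\,2ym.$$
Therefore $\|(I-P')\Gamma\|_F^2/\|\Gamma\|_F^2\le(1+\delta_\kappa)y$. This ratio has law $\mathrm{Beta}(u,w)$ with $u=(d-m)m/2$ and $w=m^2/2$. Its distribution function at $z$ is at most $z^u/(u\mathrm B(u,w))$, and Stirling's formula gives $1/\mathrm B(u,w)\le(1+\delta_\kappa)^u$. So this constraint on $\Gamma$ has probability at most $((1+\delta_\kappa)y)^u$.

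Given $\Gamma$, the affine map $H\mapsto\tilde Z$ expands Frobenius distances by at least $1/(2\sqrt\kappa)$. By (4), $H$ lies in a Frobenius ball of radius $C\sqrt{ym/\kappa}$. By B.2 in dimension $m$, this has probability at most $(Cy/\kappa)^{m(m+1)/4}$.

We have $u+m(m+1)/4=D_m/2$ and $(C/\kappa)^{\kappa}\to1$. The product of the two bounds is thus at most $((1+\delta_\kappa)(1-t))^{D_m/2}$. Once $\delta_\kappa\le t_0$, it is at most $(1-t^2)^{D_m/2}\le(1-t^2)^{n/2}$. ∎

### C.3 Second Moment and Amplification

Fix $\epsilon\in(0,1)$ and let
$$\mathcal N=\int_\Omega e^{-n\|\mathcal B\hat x\|^2/(2\epsilon^2)}\,\mathbf 1_{\|\mathcal B\hat x\|\le2\epsilon}\,\mathrm d\nu .$$
Under the exponential tilt, $\|\mathcal B\hat x\|^2$ concentrates at $\epsilon^2/(1+\epsilon^2)$, so the indicator costs a factor $1-o(1)$. Gaussian integration gives
$$\mathbb E\mathcal N=(1-o(1))\,\nu(\Omega)\,(1+\epsilon^{-2})^{-(n-1)/2},$$
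$$\mathbb E\mathcal N^2\le(1+\epsilon^{-2})^{-(n-1)}\int_{\Omega^2}\Big(1-\frac{q^2}{(1+\epsilon^2)^2}\Big)^{-n/2}\mathrm d\nu^{\otimes2}.$$
Splitting the range of $|q|$ into short intervals and applying Lemma 9 shows that the last integral is $e^{o(d^2)}$. By the Paley–Zygmund inequality, with probability at least $e^{-o(d^2)}$,
$$\nu\big(\Omega\cap\{\|\mathcal B\hat x\|\le2\epsilon\}\big)\ge(\epsilon/2)^n.$$

We discard the event, of probability $e^{-cd^2}$, that $\|\mathcal A\|>C_0$ or that $\mathcal B$ has a singular value below $1$. On the set above, $Z$ is then within $\|\mathcal Bx\|+o(1)\le C\epsilon$ of $\ker\mathcal A$. Moreover $Z=WW^\top$ with $W=M^{1/2}\Gamma S^{1/2}$, where $\|W\|_{\rm op}\le C$ and $|Z|\ge1$. Given $H$, the density of $W$ with respect to $\pi$ is at most $e^{Cd^2}$ on bounded sets. Hence $\pi(S_{C\epsilon})\ge e^{-Cd^2}\epsilon^n$ with probability at least $e^{-o(d^2)}$.

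Apply Gaussian isoperimetry to $\sqrt n\mathcal A$. W.h.p., $\mathcal A$ is within $o(d)/\sqrt n=o(1)$ of a map with this property. All residuals on $S_{C\epsilon}$ then change by $o(1)$, and rescaling $\epsilon$ gives (1). ∎

## D Construction by Message Passing

### D.1 Proof of Proposition 6

**Preparation.** Add $\eta\operatorname{clip}(\Xi_1)$ to $\Psi$, where $\Xi_1$ is a new $d\times m$ Gaussian matrix. This changes $a,b,s$ by $O(\eta)$, so for a small fixed $\eta$ the score still exceeds $\alpha$.

It suffices to prove (1) along a subsequence of any given subsequence, since the constants below do not depend on that choice. We may thus assume that $a,b,s$ converge. Replace the argument $G$ by $\theta G+\sqrt{1-\theta^2}\,G_0$, where $G_0$ is a new auxiliary GOE matrix and $\theta=\sqrt{2\alpha a}/b$. The score condition gives $\theta^2<a/\max(a,s)$. The new denoiser has parameters $(a,\theta b,\theta^2s)$. After renaming, it satisfies
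$$\Psi=\Psi_0(G,\Xi_0)+\eta\operatorname{clip}(\Xi_1),\qquad b=\sqrt{2\alpha a},\qquad s<a.$$

**Convergence.** Run (3) with $F=\mathcal E(\Psi(\cdot,\Xi))$ and an independent GOE matrix $G^0$, conditionally on $(\Xi,G^0)$. The quantities whose convergence B.5 requires are Lipschitz in $(\Xi,G^0)$ and equicontinuous in the coefficients of $G_1,G_2$. By Gaussian concentration and a diagonal extraction, they converge almost surely to deterministic limits.

If $G_1,G_2$ are GOE matrices with correlation $r$, the Hermite expansion and the bound $1-r^j\le j(1-r)$ give
$$\mathbb E|F(G_1)-F(G_2)|^2\le2(1-r)s.$$
By B.5, the limiting correlation $r_t$ of $G^t$ and $G^{t+1}$ therefore satisfies $1-r_{t+1}\le(s/a)(1-r_t)$, so $r_t\to1$. Also $\|\mathcal A(F(G^t))\|^2=\|v^t-v^{t-1}\|^2$ tends to $2a(1-r_t)$. For $t$ large depending on $\epsilon$, the output $W=\Psi(G^t,\Xi)$ and the vector $v=v^t$ satisfy, w.h.p.,
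$$W\in S_\epsilon,\qquad\|v\|\le2\sqrt a,\qquad\big|G^t-\sqrt{2\alpha/a}\,(\mathcal E(W)-\mathcal A^*(v))\big|\le\epsilon.\tag{5}$$

**Counting.** By Fubini, w.h.p. over $\mathcal A$ we can fix $(\Xi_0,G^0)$ so that (5) holds, and the clip is inactive, on a set $\mathcal X$ of values of $\Xi_1$ of mass at least $1/2$. On $\mathcal X$, the matrix $\Xi_1$ is within $C\epsilon$ of
$$\eta^{-1}\Big[W-\Psi_0\Big(\sqrt{2\alpha/a}\,(\mathcal E(W)-\mathcal A^*(v)),\,\Xi_0\Big)\Big],$$
which is a Lipschitz function of $(W,v)$ on $\{\|W\|_{\rm op}\le R\}$.

Take a maximal $\epsilon$-separated set of outputs, with $K$ points, and an $\epsilon$-net of the possible $v$, with $(C/\epsilon)^n$ points. Then $\mathcal X$ is covered by $K(C/\epsilon)^n$ balls of radius $C\epsilon$. By B.2, $K\ge e^{-Cd^2}\epsilon^{n-dm}$.

The operator norm balls of radius $\epsilon/3$ around these $K$ points are disjoint. Each has $\pi$-mass at least $e^{-Cd^2}\epsilon^{dm}$, and lies in $S_{C\epsilon}$ once $R$ is doubled. This proves (1). ∎

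### D.2 Proof of Proposition 7

We begin with the homogeneous case. Adding zero columns, we may assume $\kappa\le1/2$. We seek $b^2\ge\kappa\max(a,s)$, up to an arbitrarily small error.

For a scalar function $f$, set
$$\mathcal D(f)=\iint\Big(\frac{f(x)-f(y)}{x-y}\Big)^2\mathrm d\sigma(x)\,\mathrm d\sigma(y).$$
For smooth $f$, this is the limit of $\mathbb E|\partial f(G)[G']|^2$. Let $U_0=1,U_1=x,U_2=x^2-1,\dots$ be the orthonormal polynomials of $\sigma$. The divided difference of $U_j$ is $\sum_{i<j}U_i(x)U_{j-1-i}(y)$, so $\mathcal D(\sum f_jU_j)=\sum jf_j^2$.

**Widths $\kappa\le0.2217$.** Let $\Psi$ consist of the first $m$ columns of $f(G)$, where $f=(x+1)(x+3)$ on $[-3,3]$, extended by constants. Then $\Psi\Psi^\top=f(G)Pf(G)$ for a fixed projector $P$, which is asymptotically free from $(G,G')$. With $\tau$ the limiting normalized trace, freeness gives
$$\tau(PAPB)=\kappa^2\tau(AB)+\kappa(1-\kappa)\tau(A)\tau(B).$$
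Since $\tau(f(G)\,\partial f(G)[G'])=0$, we obtain
$$a=\kappa^2\tau(f^4)+\kappa(1-\kappa)\tau(f^2)^2,\qquad b=\kappa\,\tau(xf^2),$$
$$s=\kappa^2\mathcal D(f^2)+2\kappa(1-\kappa)\tau(f^2)\mathcal D(f).$$
Here $f=4U_0+4U_1+U_2$ and $f^2=33U_0+40U_1+25U_2+8U_3+U_4$. Thus
$$a=\kappa(1089+2290\kappa),\qquad b=40\kappa,\qquad s=\kappa(1188+1858\kappa).$$
Both parentheses are at most $1600$ for $\kappa\le0.2217$, as required.

**Widths $0.2217\le\kappa\le1/2$: the denoiser.** Choose $h=2\cos\vartheta\ge0$ with $\sigma([h,2])=\kappa$, and let $\phi=(x-h)_+$. For small $\delta>0$, take a smooth $g$ supported in $[h+2\delta,3]$. We arrange that $g^2\to\phi$ uniformly on $[-2,2]$ as $\delta\to0$, with $(g^2)'$ bounded. We now factor $g(G)^2$ through $m$ columns in a Lipschitz way.

Let $\chi$ be Lipschitz, equal to $1$ below $h+\delta$ and to $0$ above $h+2\delta$. Fix $\kappa'$ with $\sigma([h+\delta,2])<\kappa'<\kappa$. Let $\Xi_1,\Xi_2$ be Gaussian of sizes $d\times\lceil(1-\kappa')d\rceil$ and $d\times m$. Let $\operatorname{pol}$ apply $x\mapsto\min(x/c,1)$ to singular values, and put
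$$Q=\operatorname{pol}(\chi(G)\Xi_1),\qquad\Pi=I-QQ^\top,\qquad\Psi=g(G)\operatorname{pol}(\Pi\Xi_2).$$
This is a denoiser by B.3.

In the eigenbasis of $G$, the matrix $\chi(G)\Xi_1$ contains a Gaussian block whose ratio of rows to columns exceeds one in the limit. For small $c$, its singular values exceed $c$ w.h.p. Then $\Pi$ is a projector of rank $\sim\kappa'd$, with $g(G)\Pi=g(G)$. Likewise the nonzero singular values of $\Pi\Xi_2$ exceed $c$. Hence $\Psi\Psi^\top=g(G)^2$ on an open event of probability tending to one. As $\delta\to0$, dominated convergence shows that the limiting parameters tend to
$$a=\int\phi^2\,\mathrm d\sigma,\qquad b=\int x\phi\,\mathrm d\sigma,\qquad s=\mathcal D(\phi).$$

**Closed forms.** We have $\kappa=(\vartheta-\sin\vartheta\cos\vartheta)/\pi$. Define
$$w=\frac{h\sin^3\vartheta}{3\pi},\qquad\omega=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\pi}.$$
Then
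$$b=\kappa-w,\qquad a=\kappa(1+h^2)-5w,\qquad a+s=2\kappa^2+4\omega^2.\tag{6}$$
The first two follow from $h\int_hx\,\mathrm d\sigma=4w$ and $\int_hx^2\,\mathrm d\sigma=\kappa+3w$.

For the third, let $\mathcal Hu(x)=\mathrm{p.v.}\int u(y)\,\mathrm dy/(x-y)$. On $(-2,2)$ one has $2(\mathcal H[U_j\sigma])'=(j+1)U_j$. Hence
$$a+s=\sum_j(j+1)\phi_j^2=-2\int(\phi\sigma)'\,\mathcal H[\phi\sigma].$$
This holds for polynomials, and extends to $\phi$ by approximating $\phi'$ boundedly almost everywhere. With $\sigma_h=\sigma\mathbf 1_{x>h}$, we have $\mathcal H[\phi\sigma]=(x-h)\mathcal H\sigma_h-\kappa$ and $\int(\phi\sigma)'=0$. Also $(x-h)(\phi\sigma)'=F\sigma_h$, where
$$F(x)=2x-3h-\frac{(2-h)^2}{2(2-x)}+\frac{(2+h)^2}{2(2+x)}.$$
Symmetrizing, and using $(2\mp h)\int\mathrm d\sigma_h/(2\mp x)=2(\kappa\pm\omega)$, we get
$$a+s=-\iint\frac{F(x)-F(y)}{x-y}\,\mathrm d\sigma_h\,\mathrm d\sigma_h=-2\kappa^2+2(\kappa+\omega)^2+2(\kappa-\omega)^2,$$
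which proves (6). We need two evaluations of these formulas, rounded to four decimals.

| $\vartheta$ | $h$ | $\kappa$ | $b$ | $s$ | $b-s$ | $b/\kappa$ |
|---|---|---|---|---|---|---|
| 1.22 | 0.6873 | 0.2856 | 0.2252 | 0.1541 | 0.0711 | 0.7885 |
| 1.10 | 0.9072 | 0.2215 | 0.1533 | 0.0974 | 0.0559 | 0.6923 |

In particular, our range of widths lies in $1.1\le\vartheta\le\pi/2$, where $h<1$.

**The inequality $b^2\ge\kappa a$.** Let $\mu=\kappa^{-1}\int_hx\,\mathrm d\sigma$, so that $w=h\kappa\mu/4$. The density $\sigma$ is concave on $[h,2]$, so $\mu\ge h+(2-h)/3\ge4h/3$. Therefore
$$b^2-\kappa a=3\kappa w+w^2-\kappa^2h^2\ge0.$$

**The inequality $b^2\ge\kappa s$.** It is equivalent to $b-s\ge wb/\kappa$. Let $J$ be the divided difference of $\phi$. Since $b=\phi_1=\iint J\,\mathrm d\sigma\,\mathrm d\sigma$,
$$b-s=\iint J(1-J)\,\mathrm d\sigma\,\mathrm d\sigma=2\int_0^4\frac{\mathrm d\ell}{\ell^2}\int\Big(\frac{\ell^2}4-(t-h)^2\Big)_+\sigma\Big(t+\frac\ell2\Big)\sigma\Big(t-\frac\ell2\Big)\mathrm dt.$$
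The inner integral is a convolution of even log-concave functions, so $b-s$ is non-increasing in $h\ge0$. The ratio $b/\kappa=1-h\mu/4$ is also non-increasing, and $w\le\sqrt3/(8\pi)<0.069$. Consequently:

- for $\vartheta\ge1.22$, we have $b-s\ge0.071>w\ge wb/\kappa$;
- for $1.1\le\vartheta\le1.22$, we have $b-s\ge0.0558>0.069\times0.789\ge wb/\kappa$.

This completes the homogeneous case.

**Adding the teacher.** Let $p=1-\kappa^*$. Take a homogeneous denoiser $V$ of size $(d-m^*)\times(m-m^*)$, with limiting parameters $a',b',s'$ in its own normalization. Apply it to the block $G_{22}$, rescaled to be GOE. With $G_{11},G_{21}$ clipped, set
$$\Psi=\begin{pmatrix}(\Lambda+\rho\lambda G_{11})^{1/2}&0\\ \rho\lambda G_{21}\Lambda^{-1/2}&\sqrt\rho\,V\end{pmatrix},\qquad\frac{\mathcal E(\Psi)}\rho=\begin{pmatrix}\lambda G_{11}&\lambda G_{12}\\ \lambda G_{21}&VV^\top\end{pmatrix}+O(\rho).$$
The remainder is $O(\rho)$ both in norm and in Lipschitz constant. Up to $O(\rho)$,
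$$a/\rho^2=\lambda^2(1-p^2)+pa',\quad s/\rho^2=\lambda^2(1-p^2)+ps',\quad b/\rho=\lambda(1-p^2)+p^{3/2}b'.$$
Choose $\lambda=\max(a',s')/(\sqrt p\,b')$. As $\rho\to0$, the score tends to
$$\frac{1-p^2}2+p^2\frac{b'^2}{2\max(a',s')}.$$
The homogeneous case makes this larger than any number below $\alpha^*+p^2\min(\tilde\kappa/2,1/4)=\alpha_{\rm Lang}$. ∎

## E Exact Interpolators

**Lemma 10.** Suppose $\|\mathcal A\|\le C_0$ and $W$ is $\eta$-regular. Then every $W'$ is $(\eta-C_0\|W'-W\|_{\rm op})$-regular. If $\varepsilon=\|\mathcal A(WW^\top)-z\|\le\eta^2/(4C_0)$, some $W'$ with $\|W'-W\|_{\rm op}\le2\varepsilon/\eta$ satisfies $\mathcal A(W'W'^\top)=z$.

*Proof.* The first claim follows from $\|\cdot\|_*\le d\,|\cdot|$. The convex set $\{\mathcal A(W\Delta^\top+\Delta W^\top):\|\Delta\|_{\rm op}\le1\}$ has support function $2\|\mathcal A^*(u)W\|_*/d$. At an $\eta/2$-regular point, it therefore contains the ball of radius $\eta$. A step of size at most $\varepsilon/\eta$ cancels the residual to first order, and leaves a residual at most $C_0\varepsilon^2/\eta^2\le\varepsilon/2$. Iterate. The total displacement is at most $2\varepsilon/\eta\le\eta/(2C_0)$, so all iterates remain $\eta/2$-regular. ∎

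### E.1 Proof of Proposition 8

Adding zero columns, we may assume $\kappa\le1/2$. Interpolators are abundant by Propositions 5 to 7. We show that the irregular points of $S_\epsilon$ have negligible volume. Below, constants do not depend on $\zeta,\eta,\epsilon$.

Since $\alpha<\kappa-\kappa^2/2$, we can choose $\ell\asymp d$ such that $j=m-\ell$ satisfies $D_j-n\ge cd^2$. Call $W$ *degenerate* if its $j$-th singular value is below $\zeta$. In that case $\|WO\|_{\rm op}\le\zeta$ for some $m\times\ell$ isometry $O$. These isometries have a $\zeta$-net of size $(3/\zeta)^{m\ell}$. By B.2, degenerate matrices of norm at most $R$ have $\pi$-mass at most $e^{Cd^2}\zeta^{\ell(d-m)}$. Any fixed $W$ belongs to $S_\epsilon$ with probability at most $(C\epsilon)^n$.

Now fix a non-degenerate $W$, put $Z=WW^\top$, and let $\epsilon\le\eta$. Suppose that $\|\mathcal A\|\le C_0$, that $W\in S_\epsilon$, and that $W$ is not $\eta$-regular. Then $\|\mathcal A^*(u)W\|_*\le C\eta d$ for some $u$ in a fixed $\eta$-net of the unit sphere, of size $(3/\eta)^n$.

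Let $\Gamma$ be obtained from $\mathcal A^*(u)$ by resampling its coordinate along $Z$. It is a multiple of a GOE matrix, independent of $\mathcal A(Z)$. The old coordinate has size at most $R\epsilon$. The new one has size at most $\eta$ with probability at least $1/2$, independently of $\mathcal A$, and then $\|\Gamma W\|_*\le C\eta d$. If $P$ projects on the top $j$ left singular vectors of $W$, it follows that
$$\|\Gamma-(I-P)\Gamma(I-P)\|_*\le2\|\Gamma P\|_*\le C\eta d/\zeta.$$
The matrix on the left is an isotropic Gaussian in dimension $D_j$, so B.2 applies. Integrating over $W$, the expected mass of irregular points of $S_\epsilon$, on the event $\|\mathcal A\|\le C_0$, is at most
$$e^{Cd^2}\epsilon^n\big(\zeta^{\ell(d-m)}+\eta^{D_j-n}\zeta^{-D_j}\big).$$

Choose $\zeta$, then $\eta$, so that this is at most $e^{-d^2}$ times the lower bound in (1). Neither choice depends on $\epsilon$. By Markov's inequality, $S_\epsilon$ contains an $\eta$-regular point w.h.p. For small enough $\epsilon$, Lemma 10 with $z=0$ gives an $\eta/2$-regular exact solution with the required bounds. ∎

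### E.2 Proof of Theorem 1

Proposition 8 gives the second property. By Lemma 10, the image of $W\mapsto\mathcal A(WW^\top)$ contains a neighborhood of zero. This image is a cone, so it equals $\mathbb R^n$.

If $\alpha>1/4$, then (2) excludes nonzero PSD matrices from the kernel. Two opposite nonzero label vectors cannot then both be fitted, since the sum of the fits would lie in the kernel.

If $n>D_m$, the image has dimension less than $n$, and is therefore null. Moreover, each nonzero matrix $\mathcal E(W)$ is annihilated by a set of maps $\mathcal A$ of codimension $n$, while these matrices form a semialgebraic set of dimension $D_m$. Almost surely none of them is annihilated. This last argument holds for any $Z^*$. ∎

### E.3 Proof of Theorem 2

The second part follows from (2) and the preceding dimension count. For the first, adding samples if necessary, assume $\alpha>\alpha^*$.

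**Reduction.** Let $T\subset\mathcal S_d$ be the matrices with zero lower-right block, and $\mathcal A_T$ the restriction of $\mathcal A$ to $T$. For $Y\in T^\perp\cong\mathcal S_{d-m^*}$, let $\mathcal A'(Y)$ be the projection of $\mathcal A(Y)$ on $\mathcal A(T)^\perp$. Put $\mathcal KY=\mathcal A_T^+\mathcal A(Y)$, where $\mathcal A_T^+$ is the pseudo-inverse. By B.1, $\|\mathcal K\|\le C$ w.h.p. If $\mathcal A'(Y)=0$, then $\mathcal A(Y-\mathcal KY)=0$.

Given $\mathcal A_T$, the map $\mathcal A'$ is a rescaled Gaussian sensing map, with sample ratio $(\alpha-\alpha^*)/(1-\kappa^*)^2<\underline\alpha(\tilde\kappa)$. Proposition 8 gives a regular $V_0$, with $m-m^*$ columns, such that $\mathcal A'(V_0V_0^\top)=0$.

**Iteration.** For $E\in T$ and a small $\rho>0$, let $Q(E)=E_{21}(\Lambda+\rho E_{11})^{-1}E_{12}$. Start from $Y_0=V_0V_0^\top$, with $Y_{-1}=0$ and $E_{-1}=0$. Define
$$E_j=-\mathcal KY_j,\qquad Y_{j+1}=V_{j+1}V_{j+1}^\top+\rho Q(E_j),$$
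where $V_{j+1}$ is obtained from $V_j$ by Lemma 10, so that $\mathcal A'(Y_{j+1})=0$. We stop if a step is undefined, and show below that this does not occur.

**Operator norms.** Composing $\mathcal A_T$ with an independent uniform rotation $O^\top$ of $T$ preserves its law. It leaves $\mathcal A'$ unchanged and turns $\mathcal K$ into $O\mathcal K$. Condition on everything except $O$. The iteration sees $O$ only through $E_j-E_{j-1}=Oy_j$, where $y_j$ is determined by the earlier answers and $|y_j|\le C|Y_j-Y_{j-1}|$.

Orthonormalize the $y_j$ as they arrive. Their images form an initial segment of a uniformly distributed orthonormal basis of $T$. By B.1 and a union bound, w.h.p. all its elements have operator norm at most $C$. Hence
$$\|E_j-E_{j-1}\|_{\rm op}\le C\sqrt{j+1}\,|Y_j-Y_{j-1}|.$$

**Convergence.** Suppose $|Y_i-Y_{i-1}|\le2^{-i}$ for $1\le i\le j$. Then $E_0,\dots,E_j$ lie in a fixed operator norm ball, on which $Q$ is Lipschitz for small $\rho$. Lemma 10 gives
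$$\|V_{j+1}-V_j\|_{\rm op}+|Y_{j+1}-Y_j|\le C\rho\,|Y_j-Y_{j-1}|.$$
For a small constant $\rho$, this closes the induction and keeps the $V_j$ uniformly regular. The iterates converge to some $(E,Y,V)$ with $|Y|\ge c$.

The matrix $Z=Z^*+\rho(E+Y)$ fits all labels. Its upper-left block is positive definite, with Schur complement $\rho VV^\top$. So $Z$ is PSD of rank at most $m$, and $|Z-Z^*|\ge c\rho$. ∎

## F Analysis of the Stationary Measure

### F.1 Volume Near the Teacher

The exponent in the next lemma is known in fixed dimension (Treisman, 2026). We need the dependence of the constants on $d$.

**Lemma 11.** For each $\rho\in(0,1]$ and large $d$,
$$e^{-Cd^2}\rho^{\alpha_{\rm vol}d^2}\le\pi\big(|\mathcal E|\le\rho,\ \|W\|_{\rm op}\le C\big)\le\pi(|\mathcal E|\le\rho)\le e^{Cd^2}\rho^{\alpha_{\rm vol}d^2}.$$

*Proof.* We may assume $\rho$ small. Write $r=m^*$ and $Z=WW^\top$, and note that
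$$\frac{r^2}2+r(d-r)+\frac{(d-r)(m-r)}2\sim\alpha_{\rm vol}d^2.$$

*Lower bound.* The block $Z_{11}$ is Wishart. By Stirling's formula, its density with respect to its entries is $d^{r^2/4}e^{O(d^2)}$ near $\Lambda$. The density of an $r\times r$ GOE block has the same order on bounded sets. By B.2, $\|Z_{11}-\Lambda\|_{\rm op}\le\rho$ has probability at least $e^{-Cd^2}\rho^{r(r+1)/2}$.

Given the first $r$ rows of $W$, decompose the other rows along their span and its orthogonal complement. This yields independent Gaussian blocks of sizes $(d-r)\times r$ and $(d-r)\times(m-r)$. Require their operator norms to be at most $\rho$ and $\sqrt\rho$ respectively. Then $|\mathcal E|\le C\rho$, and B.2 gives the claim.

*Upper bound.* Let $w_i$ be the rows of $W$ and $j_i=\min(i-1,r)$. Put $\xi_i=\sum_{l\le j_i}\mathcal E_{il}^2$. For $i>r$, let $\zeta_i$ be the squared distance from $w_i$ to the span of $w_1,\dots,w_r$, and set $\zeta_i=0$ otherwise. If $|\mathcal E|\le\rho$, then
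$$\sum_i\xi_i\le\rho^2d,\qquad\sum_i\zeta_i\le\sum_{i>r}\mathcal E_{ii}\le\rho d.$$
By the Hoffman–Wielandt inequality, the leading $j_i\times j_i$ block $Z^{(i)}$ then has at most $\ell=C\rho^2d$ eigenvalues below $\lambda_{\min}(\Lambda)/2$. Call this last event $\Omega_i$. It depends only on the rows before $i$.

Given those rows, $(Z_{il})_{l\le j_i}$ is Gaussian with covariance $Z^{(i)}/(\gamma d)$. For $i>r$, it is independent of $\zeta_i\sim\chi^2_{m-r}/(\gamma d)$. Therefore
$$\mathbb E\big[\mathbf 1_{\Omega_i}e^{-d\xi_i/\rho^2-d\zeta_i/\rho}\,\big|\,w_1,\dots,w_{i-1}\big]\le(C\rho)^{\,j_i-\ell+\frac{m-r}2\mathbf 1_{i>r}}.$$
Multiply over $i$ and apply Markov's inequality, which costs $e^{2d^2}$. The factor $(C\rho)^{-\ell d}$ is at most $e^{Cd^2}$, since $\rho^2\log(1/\rho)$ is bounded. ∎

### F.2 Proof of Theorem 3

Put $\epsilon=\beta^{-1/2}$ and $\mathcal Z(B)=\int_Be^{-\beta d^2\|\mathcal A(\mathcal E)\|^2}\mathrm d\pi$. Write $\mathcal Z$ for the total mass. Since $\|\mathcal A\|\le C_0$, Lemma 11 gives, w.h.p.,
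$$\mathcal Z\ge e^{-Cd^2}\epsilon^{\alpha_{\rm vol}d^2}.\tag{7}$$

Let $B_\rho=\{\rho<|\mathcal E|\le2\rho\}$ for $\rho<1/2$, and $B_\rho=\{|\mathcal E|>\rho\}$ for $1/2\le\rho\le1$. At fixed $\epsilon$, each dyadic decomposition below uses finitely many of these sets. For fixed $W$, the Gibbs weight has expectation $(1+2\beta d^2|\mathcal E|^2/n)^{-n/2}$. Hence
$$\mathbb E\,\mathcal Z(B_\rho)\le e^{Cd^2}\rho^{\alpha_{\rm vol}d^2}(\epsilon/\rho)^{\alpha d^2}.\tag{8}$$

**Case $\alpha>\alpha_{\rm vol}$.** By (7), (8) and Markov's inequality, w.h.p.
$$\mathbb P_\beta(|\mathcal E|>K\epsilon)\le e^{Cd^2}K^{-(\alpha-\alpha_{\rm vol})d^2}.$$
This is at most $e^{-d^2}$ for a large constant $K$, provided $\epsilon\le1/K$.

**Case $\alpha>\alpha_{\rm conv}$.** By (2), (7) and Lemma 11, w.h.p.
$$\mathbb P_\beta(B_\rho)\le e^{Cd^2}(\rho/\epsilon)^{\alpha_{\rm vol}d^2}e^{-cd^2\rho^2/\epsilon^2},$$
and the same conclusion follows.

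In both cases, $\mathbb P_\beta(|\mathcal E|\le\epsilon/K)\le\pi(|\mathcal E|\le\epsilon/K)/\mathcal Z\le e^{-d^2}$ for large $K$. This proves the first part.

**Case $\alpha<\alpha_{\rm Lang}$.** Propositions 6 and 7 give $\mathcal Z\ge e^{-Cd^2}\epsilon^{\alpha d^2}$ w.h.p. Let $\epsilon\le\rho_0$. Use (8) on the shells between $\epsilon$ and $\rho_0$, and Lemma 11 on the ball of radius $\epsilon$. Since $\alpha<\alpha_{\rm vol}$, we obtain, w.h.p.,
$$\mathbb P_\beta(|\mathcal E|\le\rho_0)\le e^{Cd^2}\rho_0^{(\alpha_{\rm vol}-\alpha)d^2}.$$
This is at most $e^{-d^2}$ for a small $\rho_0$ independent of $\beta$. ∎

### F.3 Proof of Proposition 4

The lower bounds on $\mathcal Z$ in F.2 use only matrices of bounded operator norm, and every excluded set has relative weight at most $e^{-d^2}$. It therefore suffices to prove the following. For any deterministic $B\subset\{\|W\|_{\rm op}\le R\}$ of positive mass, $\log\mathcal Z(B)$ concentrates within $o(d^2)$ of the same value in both models. We use Lindeberg's method, as in the universality results of Xu et al. (2025).

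Let each $X_i$ come from either model, and put $t=\beta d^2/(2n)$. Adding the $i$-th sample changes $\log\mathcal Z(B)$ by $\log U$, where
$$U=\big[e^{-t\operatorname{tr}(X_i\mathcal E)^2}\big]_i$$
and $[\,\cdot\,]_i$ is the Gibbs average on $B$ without that sample. By Jensen's inequality, $0\le-\log U\le t\,[\operatorname{tr}(X_i\mathcal E)^2]_i$, which is bounded in $L^2$. The Efron–Stein inequality then gives $\operatorname{Var}\log\mathcal Z(B)=O(n)$.

By the same $L^2$ bound, we may replace $\log U$ by a truncation, and then by a polynomial in $U\in[0,1]$, with an arbitrarily small uniform error in expectation. With $\mathcal E_1,\dots,\mathcal E_j$ independent Gibbs samples and $g_l$ standard Gaussians,
$$\mathbb E_{X_i}U^j=\Big[\mathbb E_g\mathbb E_{X_i}e^{\mathrm i\operatorname{tr}(X_iN)}\Big]_i,\qquad N=\sqrt{2t}\sum_{l\le j}g_l\mathcal E_l.$$
The inner expectation equals $e^{-|N|^2}$ for a GOE matrix. For Gaussian inputs and bounded $g$, it equals
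$$e^{-\mathrm i\operatorname{tr}N/\sqrt d}\det\big(I-2\mathrm iN/\sqrt d\big)^{-1/2}=e^{-|N|^2}+O(d^{-1/2}).$$
Thus exchanging one sample changes $\mathbb E\log\mathcal Z(B)$ by $o(1)$, uniformly in $i$. Exchanging all $n$ samples changes it by $o(d^2)$. ∎
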